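\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sk}{\mathrm{Skew}_m}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks[1]

\begin{document}

\title{Higher Order Methods for Input-Affine Differential Inclusions
with Linearly Many Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reachable sets of an input-affine differential inclusion on $\R^n$ with $m$
bounded inputs can be enclosed by replacing the inputs with a finitely
parametrized family, whose members may leave the input box, and adding a bound
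on the local error. Gonzalez \v{Z}ivanovi\'c and Collins require at least
$m(m+3)/2$ parameters for a local error of $O(h^3)$. We construct one linear
space of polynomial inputs, of dimension at most $2m+2n+2\sqrt{2mn}$, which gives
this error for all vector fields bounded in $C^2$. The parameter that matches a
given input depends on the state, as the enclosure method permits. For $n\ge3$ we
determine the least dimension of a bounded affine family within a factor of five.
We also show that $2\lfloor\sqrt n\rfloor+2$ coefficients per input suffice, with
an explicit error formula. If the vector fields are smooth, and the drift is
absent or may also be multiplied by an approximating input, then $O_r(m+n)$
parameters give a local error of $O(h^{r+1})$ for every $r$.
\end{abstract}

\section{Introduction}

We study the cost of one time step in the rigorous computation of reachable sets of
\begin{equation}\label{sys}
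 \dot x(t)=f(x(t))+\sum_{i=1}^m g_i(x(t))\,v_i(t),\qquad
 x(t)\in\R^n,\quad |v_i(t)|\le1 .
\end{equation}
The inputs $v_i$ are arbitrary measurable functions, which may stand for controls,
noise or modelling errors. Input bounds other than $1$ can be absorbed into the $g_i$.

Gonzalez \v{Z}ivanovi\'c and Collins~\cite{GC} enclose the reachable set as follows.
On a step of length $h$ they replace $v$ by a member $w$ of a finitely parametrized
family, compute the flow as a polynomial model in the parameters, and add a bound on
the error of the replacement. Every parameter becomes a new variable of the model, so
the number of parameters is a main factor in the cost. Their theorem for general $m$
gives a local error of $O(h^3)$ when $w$ reproduces the iterated integrals of $v$ of
orders one and two. This amounts to
\[
 N=m(m+3)/2
\]
equations, and hence to at least $(m+3)/2$ parameters per input. The method was
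developed further in~\cite{GCGBV}.

Earlier higher order schemes also rest on iterated integrals of the input.
Veliov~\cite{V} treats commuting vector fields $g_i$, Krastanov and Veliov~\cite{KV}
treat two non-commuting ones, and Gr\"une and Kloeden~\cite{GK} derive Taylor schemes
of any order. Ferrucci, Perr\'ee and Lyons~\cite{FPL} have recently optimized the step
size and the order of such representations with respect to storage. The number of
independent iterated integrals of order at most $r$ grows like $m^r$, so no smoothly
parametrized family that reproduces all of them can be smaller than that.

We show that it is not necessary to reproduce all of them. The enclosure remains valid
if the choice of $w$ depends on the current state as well as on $v$; this dependence is
already allowed in~\cite{GC,GCGBV}. At a given state only $n$ linear combinations of the
quadratic integrals affect the solution to second order. These combinations change with
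the state and with the system. The task is to find one small linear space of inputs
that can reproduce any $n$ such combinations with uniformly bounded parameters.

Let $p(m,n)$ be the least dimension of an affine space of inputs that has a bounded
subset giving a local error of $O(h^3)$ for every system~\eqref{sys}; see
Definition~\ref{def}. Our main result is the following.

\begin{theorem}\label{main}
For all $m,n\ge1$,
\[
 p(m,n)\le\min\bigl\{N,\ 2m+2n+2\sqrt{2mn}\bigr\}.
\]
A family within this bound can be chosen to consist of polynomials, and to give a local
error of $O(h^3)$ whenever $f$ and the $g_i$ are bounded in $C^2$. If $n\ge3$, then
\[
 p(m,n)\ge\max\bigl\{2m,\ \min\{n,N\}\bigr\}.
\]
\end{theorem}

The two bounds differ by a factor of at most $5$. For $n\le m$ fewer than seven
parameters per input suffice. For $3\le n=o(m)$ we get $p(m,n)=(2+o(1))m$, so
non-commuting inputs cost asymptotically the two parameters each that additive noise
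costs in~\cite{GC}.

We prove three further results. Theorem~\ref{explicit} uses at most
$2\lfloor\sqrt n\rfloor+2$ Legendre coefficients per input and has an explicit error
formula, whose numerical constants depend on neither $m$ nor $n$; in~\cite{GC},
third-order formulas are given only for additive noise and for $m=1$.
Theorem~\ref{poly} uses $4m+4n$ parameters and inputs of amplitude polynomial in $m+n$.
Theorem~\ref{high} replaces the count of order $m^r$ by $O_r(m+n)$ for every order $r$,
for smooth systems in which the drift vanishes or may be modulated. As in~\cite{GC},
the inputs $w$ need not satisfy $|w_i|\le1$, and the estimates are one-sided. They
justify the enclosure, but do not say that it is close to the reachable set to the
same order.

The tools come from linear algebra. We use the diagonal construction of spaces of
high-rank matrices due to Roth~\cite{R}, see also Forbes and Shpilka~\cite{FS}; a theorem
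of Bre\v{s}ar and \v{S}emrl~\cite{BS}; and the rank reduction argument of
Barvinok~\cite{B} and Pataki~\cite{P}. Lemma~\ref{cond} is a form of lossless rank
condenser, a notion studied together with rank-metric codes by Forbes and
Guruswami~\cite{FG}. We know of no earlier use of these ideas for the local error of
differential inclusions.

Section~\ref{Prel} collects these tools, and Section~\ref{Scheme} describes the scheme.
Section~\ref{Third} proves the third-order estimates and the lower bounds.
Section~\ref{Gen} deals with amplitudes and higher orders, and Section~\ref{Disc} lists
what remains open.

\section{Preliminaries}\label{Prel}

The state space $\R^n$ carries the supremum norm $\|\cdot\|$, and derivatives carry the
induced operator norms. A system is \emph{bounded in $C^2$} if $f$ and the $g_i$ are $C^2$
and there are constants such that, on $\R^n$,
\[
\begin{gathered}
 \|f\|\le K,\quad \|Df\|\le L,\quad \|D^2f\|\le H,\\
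 \|g_i\|\le K_i,\quad \|Dg_i\|\le L_i,\quad \|D^2g_i\|\le H_i .
\end{gathered}
\]
We take $K_i>0$ and put $K'=\sum K_i$, $L'=\sum L_i$, $H'=\sum H_i$ and $\bar K=K+K'$.
The bounds are used only on a convex set containing the trajectories in question.
A system is \emph{smooth} if $f$ and the $g_i$ are bounded together with their
derivatives of every order.

Let $\Lambda\ge0$ bound the logarithmic norm of $Df$ from above; $\Lambda=L$ is always
allowed. We use the following standard estimate~\cite[Section I.10]{HNW}. If
$\dot x=hf(x)+\rho_1$ and $\dot y=hf(y)+\rho_2$ on $[0,1]$, and $x(0)=y(0)$, then
\begin{equation}\label{lognorm}
 \sup_{[0,1]}\|x-y\|\le e^{\Lambda h}\int_0^1\|\rho_1-\rho_2\| .
\end{equation}

All other finite-dimensional spaces carry a Euclidean norm $|\cdot|$. We write
$\epsilon_i$ for the standard basis vectors, $\Sk$ for the real skew-symmetric $m\times m$
matrices with the Frobenius inner product, and $a\wedge b=ab^T-ba^T$. We shall repeatedly
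use the following fact.

\begin{lemma}\label{dual}
Let $T$ be a linear map between Euclidean spaces, and suppose that $|TM|\ge\gamma|M|$ on a
subspace $E$, where $\gamma>0$. For every $Y$ there is $\beta$ with $|\beta|\le|Y|/\gamma$
and $\langle\beta,TM\rangle=\langle Y,M\rangle$ for all $M\in E$.
\end{lemma}

\begin{proof}
The functional $TM\mapsto\langle Y,M\rangle$ on $TE$ has norm at most $|Y|/\gamma$.
\end{proof}

The next lemma is the diagonal argument of~\cite{R,FS}.

\begin{lemma}\label{rank}
\begin{enumerate}
\item[(a)] If a nonzero real polynomial $\sum M_{ij}X^iY^j$ is divisible by
$(X-Y)^{\nu-1}$, then the matrix $(M_{ij})$ has rank at least $\nu$.
\item[(b)] There is a subspace $\A\subset\Sk$ of dimension at most $2mn$ such that no nonzero
$M\in\Sk$ of rank at most $2n$ is orthogonal to $\A$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a nonzero matrix $M$ let $c$ be the least value of $i+j$ with $M_{ij}\ne0$, and let
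$I=\{i: M_{i,c-i}\ne0\}$. The submatrix $(M_{i,c-j})_{i,j\in I}$ is triangular with nonzero
diagonal. Hence $M$ has rank at least $|I|$.

(a) The homogeneous part of degree $c$ is also divisible by $(X-Y)^{\nu-1}$. Thus
$\sum_{i\in I}i^lM_{i,c-i}=0$ for $0\le l<\nu-1$. Since Vandermonde matrices are invertible,
$|I|\ge\nu$.

(b) Let $\A$ be spanned by the matrices
\[
 \sum_{i<j,\ i+j=c} i^l\,\epsilon_i\wedge\epsilon_j,\qquad 3\le c\le 2m-1,\quad 0\le l<n .
\]
If $M\ne0$ is skew-symmetric and orthogonal to $\A$, the same Vandermonde argument shows
that its first nonzero antidiagonal has at least $n+1$ nonzero entries with $i<j$.
So $|I|\ge2n+2$.
\end{proof}

The last lemma is due to Bre\v{s}ar and \v{S}emrl~\cite{BS}. We include its short proof.

\begin{lemma}\label{sep}
Let $\mathcal T$ be a real vector space of linear maps between two finite-dimensional
spaces. If $\dim\mathcal T\le\nu$ and every nonzero $T\in\mathcal T$ has rank at least $\nu$,
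then there is a vector $\alpha$ for which $T\mapsto T\alpha$ is injective on $\mathcal T$.
\end{lemma}

\begin{proof}
Choose $\alpha$ maximizing $\rho=\dim\mathcal T\alpha$, and let
$T_1\alpha,\dots,T_\rho\alpha$ be a basis of $\mathcal T\alpha$. Suppose that $T\alpha=0$
for some nonzero $T\in\mathcal T$. Then $\rho<\nu$, so $T\beta\notin\mathcal T\alpha$ for some
$\beta$. For small $t\ne0$ the vectors $T_i(\alpha+t\beta)$ and $T(\alpha+t\beta)=tT\beta$
are linearly independent. This contradicts the choice of $\alpha$.
\end{proof}

\section{Approximation Scheme}\label{Scheme}

\subsection{Single-step approximation}

We rescale each time step to $[0,1]$. For $u\in L^\infty([0,1];\R^m)$ let $\phi_h(x_0,u)$
be the value at $\tau=1$ of the solution of
\begin{equation}\label{scaled}
 \frac{dx}{d\tau}=h\Bigl(f(x)+\sum_{i=1}^m g_i(x)u_i(\tau)\Bigr),\qquad x(0)=x_0 .
\end{equation}
Let $\V$ be the set of \emph{admissible} inputs, those with $|v_i|\le1$ for all $i$.

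\begin{definition}\label{def}
A bounded set $\W\subset L^\infty([0,1];\R^m)$ \emph{has local error $O(h^{r+1})$ in
dimension $n$} if for every smooth system~\eqref{sys} there is a constant $C$ such that
\begin{equation}\label{local}
 \forall x_0\in\R^n\ \ \forall h\in(0,1]\ \ \forall v\in\V\ \ \exists w\in\W:\quad
 \|\phi_h(x_0,v)-\phi_h(x_0,w)\|\le Ch^{r+1}.
\end{equation}
The \emph{number of parameters} of $\W$ is the dimension of its affine hull. We let $p(m,n)$
be the least number of parameters of a set with local error $O(h^3)$ in dimension $n$.
\end{definition}

Suppose that $R_k$ contains the reachable set at time $t_k$. By~\eqref{local}, the set
\[
 R_{k+1}=\{\phi_h(x,w): x\in R_k,\ w\in\W\}+Ch^{r+1}[-1,1]^n
\]
contains the reachable set at time $t_k+h$. This is the step of~\cite{GC}. It uses $\W$
and $C$, but never the rule by which $w$ is chosen in~\eqref{local}.

\subsection{Iterated integrals in Legendre coordinates}

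Let $e_0=1,e_1,e_2,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, so that
$\max|e_k|=\sqrt{2k+1}$. Write $\hat u(\tau)=\int_0^\tau u$ and
$a_k(u)=\int_0^1ue_k\in\R^m$. With
\[
 c_k=\frac1{2\sqrt{(2k+1)(2k+3)}}
\]
we have $\hat e_0=\frac12e_0+c_0e_1$ and $\hat e_k=c_ke_{k+1}-c_{k-1}e_{k-1}$ for $k\ge1$.
Therefore
\begin{equation}\label{moments}
\begin{gathered}
 \int_0^1u=a_0,\qquad \int_0^1\tau u\,d\tau=\tfrac12a_0+c_0a_1,\qquad
 \int_0^1\hat u=\tfrac12a_0-c_0a_1,\\
 \int_0^1\hat u\,u^T=\tfrac12a_0a_0^T+c_0\,a_0\wedge a_1+\Omega(u),\qquad
 \Omega(u):=\sum_{k\ge1}c_k\,a_k\wedge a_{k+1}.
\end{gathered}
\end{equation}
For $v\in\V$ the entries of $a_0$ and $a_1$ lie in $[-1,1]$. Moreover $|\Omega(v)|\le m$,
because $\sum_k|a_k|^2\le m$. The $N$ equations of~\cite{GC} say that $v$ and $w$ have the
same $a_0$, $a_1$ and $\Omega$.

All our third-order families consist of polynomials of the form
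\begin{equation}\label{w}
 w=a_0+a_1e_1+\sum_{l=1}^s\bigl(b_l\,e_{3l}+b_l'\,e_{3l+1}\bigr),
 \qquad\text{for which}\quad
 \Omega(w)=\sum_{l=1}^sc_{3l}\,b_l\wedge b_l' .
\end{equation}
There are no cross terms in $\Omega(w)$ because $e_2,e_5,e_8,\dots$ are omitted. Every
$\Omega\in\Sk$ can be obtained in this way, since
\begin{equation}\label{rows}
 \Omega=\sum_{i=1}^{m-1}\epsilon_i\wedge\Bigl(\sum_{j>i}\Omega_{ij}\epsilon_j\Bigr).
\end{equation}

\section{Local Error of Third Order}\label{Third}

\subsection{Error derivation}

For $x_0\in\R^n$ define the linear map
\[
 B_{x_0}:\Sk\to\R^n,\qquad B_{x_0}(\Omega)=\sum_{i,j}\Omega_{ij}\,Dg_j(x_0)g_i(x_0).
\]
We replace the $N$ equations of~\cite{GC} by the $2m+n$ equations
\begin{equation}\label{match}
 a_0(w)=a_0(v),\qquad a_1(w)=a_1(v),\qquad B_{x_0}\bigl(\Omega(w)-\Omega(v)\bigr)=0 .
\end{equation}

\begin{theorem}\label{error}
Let $h>0$, $x_0\in\R^n$ and $v\in\V$. If
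\begin{itemize}
\item the system is bounded in $C^2$,
\item $w$ is a bounded input satisfying~\eqref{match}, and
\item $\theta:[0,1]\to[1,\infty)$ satisfies $\int_0^1\theta\le\kappa$ and
\[
 \sum_iK_i|w_i|\le K'\theta,\qquad \sum_iL_i|w_i|\le L'\theta,\qquad
 \sum_iH_i|w_i|\le H'\theta,
\]
\end{itemize}
then $\|\phi_h(x_0,v)-\phi_h(x_0,w)\|$ is at most
\[
 h^3\Bigl[\frac{1+\kappa^3}6\,\bar K\bigl(L'(2L+L')+H'\bar K\bigr)
 +\frac{1+\kappa}2\,K'\bigl(L^2+(1+\kappa)H\bar K\bigr)e^{\Lambda h}\Bigr].
\]
\end{theorem}

\begin{proof}
Let $x$ and $y$ solve~\eqref{scaled} with inputs $v$ and $w$. Put
$F_\tau=f+\sum_ig_iw_i(\tau)$ and $\Theta(\tau)=\int_0^\tau\theta$. Then
$\|y(\tau)-x_0\|\le h\bar K\Theta(\tau)$. Substituting the integral equation for $y$ into
its own linear part gives
\begin{equation}\label{expand}
 y(1)=x_0+h\int_0^1F_\tau(x_0)\,d\tau
 +h^2\int_0^1\!\!\int_0^\tau DF_\tau(x_0)F_\sigma(x_0)\,d\sigma\,d\tau+\mathcal R_w,
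\end{equation}
where
\begin{align*}
 \mathcal R_w={}&h^2\int_0^1\!\!\int_0^\tau
   DF_\tau(x_0)\bigl(F_\sigma(y(\sigma))-F_\sigma(x_0)\bigr)\,d\sigma\,d\tau\\
 &+h\int_0^1\bigl(F_\tau(y(\tau))-F_\tau(x_0)-DF_\tau(x_0)(y(\tau)-x_0)\bigr)\,d\tau .
\end{align*}
The same formula holds for $x$ and $v$. The double integral in~\eqref{expand} equals
\[
 \tfrac12Df\,f+\sum_iDf\,g_i\int_0^1\hat w_i+\sum_iDg_i\,f\int_0^1\tau w_i\,d\tau
 +\sum_{i,j}Dg_j\,g_i\int_0^1\hat w_iw_j ,
\]
with all vector fields evaluated at $x_0$. By~\eqref{moments} and~\eqref{match}, it follows
that $x(1)-y(1)=\mathcal R_v-\mathcal R_w$.

Let $\mathcal R^0_w$ be obtained from $\mathcal R_w$ by replacing $F$ with $f$ and leaving
$y$ unchanged. Define $\mathcal R^0_v$ likewise. Since $\theta\ge1$,
\begin{align*}
 \|\mathcal R_w-\mathcal R_w^0\|
 &\le h^3\bar KL'(2L+L')\int_0^1\!\!\int_0^\tau\theta(\tau)\theta(\sigma)\Theta(\sigma)
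   \,d\sigma\,d\tau+\tfrac12h^3H'\bar K^2\int_0^1\theta\,\Theta^2\\
 &\le\tfrac16\kappa^3h^3\bar K\bigl(L'(2L+L')+H'\bar K\bigr).
\end{align*}
For $v$ the same bound holds with $\kappa=1$.

Finally, let $\delta=\sup\|x-y\|$. By~\eqref{lognorm},
$\delta\le h(1+\kappa)K'e^{\Lambda h}$. The mean value theorem gives
\[
 \|f(x)-f(y)-Df(x_0)(x-y)\|\le\tfrac12H\bigl(\|x-x_0\|+\|y-x_0\|\bigr)\|x-y\| .
\]
Hence $\|\mathcal R_v^0-\mathcal R_w^0\|\le\frac12h^2\bigl(L^2+(1+\kappa)H\bar K\bigr)\delta$.
Adding the three bounds proves the theorem.
\end{proof}

We may always take $\theta\equiv\kappa=\max\{1,\max_i\|w_i\|_{L^\infty}\}$. So a bounded set
$\W$ gives a local error of $O(h^3)$, for all systems bounded in $C^2$, as soon
as~\eqref{match} can always be solved in $\W$.

\subsection{A multilinear parametrization}

The last equation in~\eqref{match} asks that $\Omega(w)$ lie in a certain affine subspace of
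codimension at most $n$. The next lemma gives a map with few variables whose image meets
every affine subspace of a given codimension. The case $k=2$ is used in this section, and the
general case in Section~\ref{Higher}.

\begin{lemma}\label{cond}
Let $k,d,\nu\ge1$. There are a constant $C_0$ and a $k$-linear map
\[
 \Gamma:\R^{p_1}\times\dots\times\R^{p_k}\to(\R^d)^{\otimes k},\qquad
 p_1+\dots+p_k=kd+2(k-1)(\nu-1),
\]
with the following property. For every subspace $E\subset(\R^d)^{\otimes k}$ of dimension at
most $\nu$ and every $Y\in(\R^d)^{\otimes k}$, there are unit vectors
$\alpha^1,\dots,\alpha^{k-1}$ and a vector $\alpha^k$ with $|\alpha^k|\le C_0|Y|$ such that
$\Gamma(\alpha^1,\dots,\alpha^k)-Y$ is orthogonal to $E$.
\end{lemma}

\begin{proof}
Identify a tensor $M$ with a polynomial in $X_1,\dots,X_k$ of degree less than $d$ in each
variable. Put $p_j=d+\nu-1$ for $j<k$, and $p_k=d+(k-1)(\nu-1)$. Regard $\alpha^j\in\R^{p_j}$ as
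a linear functional on polynomials in $X_j$ of degree less than $p_j$. Applied to a polynomial
in several variables, it eliminates $X_j$. Define $\Gamma$ by
\[
 \langle\Gamma(\alpha^1,\dots,\alpha^k),M\rangle=\langle\alpha^k,T_\alpha M\rangle,\qquad
 T_\alpha M=\alpha^{k-1}\cdots\alpha^1\Bigl(M\prod_{j<k}(X_j-X_k)^{\nu-1}\Bigr),
\]
where $\alpha=(\alpha^1,\dots,\alpha^{k-1})$. Here $T_\alpha M$ is a polynomial in $X_k$ of
degree less than $p_k$.

We claim that $\alpha$ can be chosen so that $T_\alpha$ is injective on $E$. We may assume
$E\ne0$. Put $E_0=E$. Let $j<k$, and suppose that $E_{j-1}$ is a space of polynomials in
$X_j,\dots,X_k$ with $\dim E_{j-1}=\dim E$. For nonzero $M\in E_{j-1}$ consider the linear map
\[
 \alpha^j\longmapsto\alpha^j\bigl((X_j-X_k)^{\nu-1}M\bigr).
\]
Some monomial in $X_{j+1},\dots,X_{k-1}$ has a nonzero coefficient $M_0(X_j,X_k)$ in $M$. The
coefficient matrix of $(X_j-X_k)^{\nu-1}M_0$ is a submatrix of the matrix of this map. By
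Lemma~\ref{rank}(a), the map has rank at least $\nu$. Lemma~\ref{sep} now gives a unit vector
$\alpha^j$ for which $M\mapsto\alpha^j((X_j-X_k)^{\nu-1}M)$ is injective on $E_{j-1}$. Let $E_j$
be the image. The composition of these $k-1$ injections is $T_\alpha$, which proves the claim.

Let $\gamma(E)>0$ be the supremum, over all tuples $\alpha$ of unit vectors, of the least
singular value of $T_\alpha$ restricted to $E$. As a supremum of continuous functions, $\gamma$
is lower semicontinuous on each Grassmannian. These are compact, so $\gamma(E)\ge2\gamma_0$ for
some $\gamma_0>0$ and all $E$ with $1\le\dim E\le\nu$. Choose $\alpha$ with
$|T_\alpha M|\ge\gamma_0|M|$ on $E$. Lemma~\ref{dual} gives $\alpha^k$, with $C_0=1/\gamma_0$.
\end{proof}

\subsection{Local error of $O(h^3)$ with $O(m+n)$ parameters}\label{Upper}

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
In~\eqref{w} take $s=m-1$, $b_l=\epsilon_l/c_{3l}$ and $b_l'=\sum_{j>l}\Omega_{lj}\epsilon_j$.
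Then $w$ is affine in the $N$ parameters $(a_0,a_1,\Omega)$, and $\Omega(w)=\Omega$
by~\eqref{rows}. Thus $p(m,n)\le N$. This settles the case $m=1$, so let $m\ge2$.

Take $\A$ from Lemma~\ref{rank}(b), and put
\[
 d=\Bigl\lceil\sqrt{\min\{2mn,\ m(m-1)/2\}}\,\Bigr\rceil .
\]
Since $d^2\ge\dim\A$, there is a linear map $J:\R^d\otimes\R^d\to\Sk$ with image $\A$. Let
$\Gamma$ be given by Lemma~\ref{cond} with $k=2$ and $\nu=n$. Then $J\Gamma$ is a bilinear map
$\R^q\times\R^q\to\Sk$, where $q=d+n-1$. By~\eqref{rows},
\begin{equation}\label{realize}
 J\Gamma(\alpha,\beta)=\sum_{j=1}^q\sum_{i=1}^{m-1}(\alpha_j\epsilon_i)\wedge
 \Bigl(\sum_{i'>i}\bigl(J\Gamma(\epsilon_j,\beta)\bigr)_{ii'}\,\epsilon_{i'}\Bigr).
\end{equation}
Number the terms by $l=1,\dots,q(m-1)$. Let $c_{3l}b_l$ and $b_l'$ be the two factors of the
$l$-th term. Then~\eqref{w} defines a polynomial input $w(a_0,a_1,\alpha,\beta)$ which is
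\emph{linear} in its parameters, and $\Omega(w)=J\Gamma(\alpha,\beta)$. The number of parameters
is
\begin{equation}\label{count}
 2m+2(d+n-1)\le2m+2n+2\sqrt{2mn}.
\end{equation}

It remains to solve~\eqref{match} with parameters bounded in terms of $m$ and $n$ only. Fix a
system, a point $x_0$ and $v\in\V$. Let $G$ be the $n\times m$ matrix with columns $g_i(x_0)$.
For $\xi\in\R^n$ let $Q_\xi$ be the $n\times m$ matrix with columns $Dg_j(x_0)^T\xi$. Then
\[
 \xi\cdot B_{x_0}(\Omega)=\langle M_\xi,\Omega\rangle,\qquad
 M_\xi=\tfrac12\bigl(G^TQ_\xi-Q_\xi^TG\bigr).
\]
So the kernel of $B_{x_0}$ is the orthogonal complement of $E=\{M_\xi:\xi\in\R^n\}$. The space
$E$ has dimension at most $n$, and all its elements have rank at most $2n$.

The skew-symmetric matrices of rank at most $2n$ form a closed cone. By Lemma~\ref{rank}(b),
the adjoint $J^*$ vanishes on this cone only at $0$. Hence $|J^*M|\ge\gamma|M|$ on the cone,
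with $\gamma=\gamma(m,n)>0$. Lemma~\ref{dual} gives $Y$ such that $|Y|\le m/\gamma$ and
$JY-\Omega(v)\perp E$. Lemma~\ref{cond}, applied to $J^*E$ and $Y$, gives $\alpha$ and $\beta$
such that
\[
 |\alpha|=1,\qquad|\beta|\le C_0m/\gamma,\qquad J\Gamma(\alpha,\beta)-JY\perp E .
\]
Therefore $w(a_0(v),a_1(v),\alpha,\beta)$ satisfies~\eqref{match}, and Theorem~\ref{error}
applies.
\end{proof}

\subsection{Local error of $O(h^3)$ with an explicit formula}

The bound on $\beta$ above comes from compactness. If each input has its own coefficients, then
more parameters are used, but all constants can be written down. Put
\[
 \mu_i=\frac13\Bigl(\frac{K_i}{K'}+\frac{L_i}{L'}+\frac{H_i}{H'}\Bigr),\qquad
 |a|_\mu^2=\sum_{i=1}^m\mu_ia_i^2\quad(a\in\R^m),
\]
where a quotient $0/0$ is read as $1/m$. The $\mu_i$ are positive and sum to $1$.

\begin{theorem}\label{explicit}
Let $s=\min\{\lfloor m/2\rfloor,\lfloor\sqrt n\rfloor\}$. If
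\begin{itemize}
\item the system is bounded in $C^2$, and
\item $\W$ is the set of polynomials~\eqref{w}, with $2s+2$ coefficients per input, for which
$\int_0^1|w|_\mu^2\le6$,
\end{itemize}
then for all $h>0$, $x_0\in\R^n$ and $v\in\V$ there is $w\in\W$ such that
\[
 \|\phi_h(x_0,v)-\phi_h(x_0,w)\|\le
 h^3\Bigl[14\,\bar K\bigl(L'(2L+L')+H'\bar K\bigr)
 +3K'\bigl(L^2+5H\bar K\bigr)e^{\Lambda h}\Bigr].
\]
\end{theorem}

\begin{proof}
We first solve~\eqref{match} in $\W$. For this step we rescale the coordinates of $\R^m$ so
that $|\cdot|_\mu$ is the standard norm. Then $B_{x_0}$ becomes some linear map
$B:\Sk\to\R^n$, and the coefficients $a_k=a_k(v)$ satisfy $\sum_k|a_k|^2\le1$.

For $z=b'+\mathrm ib\in\mathbb C^m$ the entrywise imaginary part of $zz^*$ is $b\wedge b'$. Put
$z_k=a_{k+1}+\mathrm ia_k$ and $S_0=\sum_{k\ge1}c_kz_kz_k^*$. The Hermitian matrix $S_0$ is
positive semidefinite, and $\im S_0=\Omega(v)$.

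Put $\omega_0=0$ and $\omega_l=1/c_{3l}$ for $l\ge1$. This sequence increases. For a positive
semidefinite $S$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, define
\[
 \Phi(S)=\sum_l\omega_l\lambda_l=\sum_{j\ge0}(\omega_{j+1}-\omega_j)\,t_j(S),\qquad
 t_j(S)=\sum_{l>j}\lambda_l .
\]
By Ky Fan's principle, $t_j(S)$ is the minimum of $\operatorname{tr}(\Pi S)$ over orthogonal
projections $\Pi$ with kernel of dimension at most $j$. Hence $\Phi$ is concave. Taking the
kernel spanned by $z_1,\dots,z_j$ gives $t_j(S_0)\le\sum_{k>j}c_k|z_k|^2$. Since
$\omega_kc_k\le3$, we obtain
\[
 \Phi(S_0)\le3\sum_{k\ge1}|z_k|^2=3|a_1|^2+6\sum_{k\ge2}|a_k|^2 .
\]

We now lower the rank as in~\cite{B,P}. Let $S$ be positive semidefinite, with range $U$ of
complex dimension $\rho>s$. There is a nonzero Hermitian $\Delta$ with range in $U$ and
$B(\im\Delta)=0$. Indeed, the Hermitian matrices with range in $U$ form a real space of
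dimension $\rho^2$, which settles the case $\rho>\sqrt n$. Otherwise $\rho>m/2$, so $U$ contains
a real vector $b\ne0$, and we take $\Delta=bb^T$.

The set of $t$ for which $S+t\Delta$ is positive semidefinite is a closed interval. It contains
$0$ in its interior and is not all of $\R$. On this interval $t\mapsto\Phi(S+t\Delta)$ is
concave and nonnegative, so it takes its minimum at a finite endpoint. At that endpoint the rank
is less than $\rho$. Starting from $S_0$ and repeating, we reach a positive semidefinite $S$ with
\[
 \operatorname{rank}S\le s,\qquad B(\im S)=B(\Omega(v)),\qquad\Phi(S)\le\Phi(S_0).
\]
Write $S=\sum_{l\le s}\lambda_l\zeta_l\zeta_l^*$ with unit eigenvectors $\zeta_l$, and put
$b_l'+\mathrm ib_l=\sqrt{\omega_l\lambda_l}\,\zeta_l$. The input~\eqref{w} then has
$\Omega(w)=\im S$, so it satisfies~\eqref{match}. It lies in $\W$, because
\[
 \int_0^1|w|^2=|a_0|^2+|a_1|^2+\Phi(S)\le6 .
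\]

Return to the original coordinates. The Cauchy--Schwarz inequality gives
$\sum_iK_i|w_i|\le\sqrt3K'|w|_\mu$, and likewise for the $L_i$ and $H_i$. So
Theorem~\ref{error} applies with $\theta=(1+3|w|_\mu^2)^{1/2}$ and $\kappa=\sqrt{19}$. For this
value $(1+\kappa^3)/6<14$, $(1+\kappa)/2<3$ and $(1+\kappa)^2/2<15$.
\end{proof}

The solution of~\eqref{match} in this proof works for any positive weights with sum $1$. The
choice $\mu_i=1/m$ gives a set that does not depend on the system and has local error $O(h^3)$
in the sense of Definition~\ref{def}. Table~\ref{tab} compares the counts.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Inputs $m$ & States $n$ & $N$, as in \cite{GC} & Theorem~\ref{explicit} &
Left side of \eqref{count}\\
\hline
10 & 3 & 65 & 40 & 38\\
10 & 10 & 65 & 80 & 52\\
30 & 30 & 495 & 360 & 160\\
100 & 10 & 5150 & 800 & 308\\
100 & 100 & 5150 & 2200 & 540\\
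\hline
\end{tabular}
\caption{Parameters per time step for a local error of $O(h^3)$.}\label{tab}
\end{table}

\subsection{Lower bounds}\label{Lower}

We test a family on triangular polynomial systems for which, with a suitable initial point,
\[
 \phi_h(x_0,u)=\bigl(h^{k_1}\Psi_1(u),h^{k_2}\Psi_2(u),\dots\bigr),\qquad k_j\le r,
\]
where $\Psi$ is a continuous polynomial map that does not depend on $h$. For $h\le1$ and inputs in
the bounded set $\V\cup\W$, the trajectories stay in a fixed ball. A cut-off outside this ball
makes the system smooth in our sense. If it has fewer than $n$ states, we add constant ones.
Suppose that $\W$ has finitely many parameters and local error $O(h^{r+1})$. Then
$\overline\W$ is compact, and letting $h\to0$ in~\eqref{local} gives
\begin{equation}\label{cover}
 \Psi(\V)\subset\Psi(\overline\W).
\end{equation}

Parts (a) and (b) of the next theorem complete the proof of Theorem~\ref{main}. Part (c) shows
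that the number $2s+2$ in Theorem~\ref{explicit} cannot be lowered by more than $4$, whatever
basis functions are used.

\begin{theorem}\label{lower}
Let $\W$ have local error $O(h^3)$ in dimension $n$, with $p<\infty$ parameters.
\begin{enumerate}
\item[(a)] If $n\ge3$, then $p\ge2m$.
\item[(b)] We have $p\ge\min\{n,N\}$.
\item[(c)] If all components of all $w\in\W$ lie in one linear space $U$ of scalar functions,
then $\dim U\ge2\min\{\lfloor m/2\rfloor,\lfloor\sqrt n\rfloor\}-2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $p<2m$, there is $(\xi,\eta)\ne0$ in $\R^{2m}$ such that the functional
$\psi(u)=\int_0^1(\xi+\tau\eta)\cdot u\,d\tau$ is constant on $\W$. The system
\[
 \dot x_1=1,\qquad\dot x_2=0,\qquad\dot x_3=\sum_i(\xi_ix_2+\eta_ix_1)v_i,\qquad x(0)=(0,h,0)
\]
has endpoint $(h,h,h^2\psi(u))$. Since $\psi$ is not constant on $\V$, this
contradicts~\eqref{cover}.

(b) Consider the system with $N$ states
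\[
 \dot x_i=v_i,\qquad\dot z_i=x_i,\qquad\dot y_{ij}=x_iv_j\quad(i<j),
\]
started at $0$. By~\eqref{moments}, $\Psi(u)$ is the image of $(a_0,a_1,\Omega)$ under a
homeomorphism of $\R^N$. Every sufficiently small triple $(a_0,a_1,\Omega)$ comes from an
admissible input of the form~\eqref{w}: in~\eqref{rows}, multiply the first factors by a small
fixed number and divide the second factors by it. So $\Psi(\V)$ has nonempty interior. Keep the
first $n'=\min\{n,N\}$ states, which form a closed subsystem. By~\eqref{cover}, a polynomial
image of $\R^p$ contains an open subset of $\R^{n'}$. Hence $p\ge n'$.

(c) Let $k=\min\{\lfloor m/2\rfloor,\lfloor\sqrt n\rfloor\}-1$; we may assume $k\ge1$. The system
\[
 \dot x_i=v_i\ \ (i\le k),\qquad\dot y_{ij}=x_iv_j\ \ (i<j\le k),\qquad
 \dot z_{ij}=x_iv_{k+j}\ \ (i\le j\le k),
\]
started at $0$, has $k^2+k\le n$ states. For small $t>0$ take the admissible input with
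$v_i=te_{3i}$ and $v_{k+i}=te_{3i+1}$ for $i\le k$, and with all other components zero.
By~\eqref{cover} some $w\in\overline\W$ has $\Psi(w)=\Psi(v)$.

For this $w$ we have $\int w_i=0$ for $i\le k$, and $\int\hat w_iw_j=0$ for $i<j\le k$.
Integration by parts extends the last equation to all $i,j\le k$. Further, the matrix
$(\int\hat w_iw_{k+j})_{i,j\le k}$ is triangular with diagonal entries $t^2c_{3i}$, so it is
invertible. Suppose that $\sum_{j\le k}(\xi_jw_j+\eta_jw_{k+j})=0$. Integrating against the
$\hat w_i$ gives $\eta=0$. Then $\sum_i\xi_i\hat w_i=0$, and integrating against the $w_{k+j}$
gives $\xi=0$. Thus $w_1,\dots,w_{2k}$ are linearly independent elements of $U$.
\end{proof}

\begin{remark}
In~\cite{GC} the degree $\lceil(m+1)/2\rceil$ is proposed for solving all $N$ equations, by
comparing the numbers of equations and unknowns. For $m\ge2$ this degree is too small. If $w$ has
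degree $d\ge1$ and $a_1(w)=0$, then $\Omega(w)$ has its range in the span of $a_2,\dots,a_d$. On
the other hand, there are admissible inputs with $a_1(v)=0$ and $\Omega(v)$ of rank
$2\lfloor m/2\rfloor$. So $d\ge2\lfloor m/2\rfloor+1$ is necessary. The count $N$ itself is
attained by the first family in Section~\ref{Upper}, and by Theorem~\ref{lower}(b) it is optimal
when $n\ge N$.
\end{remark}

\section{Improvements and Generalizations}\label{Gen}

\subsection{Inputs of polynomial amplitude}

A random bilinear map can replace the one in Section~\ref{Upper}. The number of parameters stays
linear, and standard net arguments take the place of compactness.

\begin{theorem}\label{poly}
There is an absolute constant $c$ with the following property. For all $m\ge2$ and $n\ge1$ there
is a set $\W$ of polynomial inputs such that
\begin{itemize}
\item $\W$ lies in a linear space of dimension at most $4m+4n$,
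\item $|w_i|\le(m+n)^c$ for all $w\in\W$ and all $i$, and
\item for every system bounded in $C^2$, every $x_0$ and every $v\in\V$, the
equations~\eqref{match} have a solution in $\W$.
\end{itemize}
In particular, the error bound of Theorem~\ref{error} holds with $\kappa=(m+n)^c$.
\end{theorem}

\begin{proof}
We use two standard facts. For $0<\varepsilon\le1$, the unit sphere of $\R^k$ has an
$\varepsilon$-net with at most $(3/\varepsilon)^k$ points. A standard Gaussian vector in $\R^k$
has norm at most $t$ with probability at most $t^k$. Put
\[
 q=m+2n,\qquad R=2q^2,\qquad\delta=\frac1{48q^4},\qquad\gamma=\frac{\delta^2}{48R\sqrt q}.
\]

\emph{Step 1.} We find a linear map $M\mapsto T_M$ from $\Sk$ to the $q\times q$ matrices such
that, whenever $|M|=1$, all singular values of $T_M$ are at most $R$, and at least $2n$ of them
exceed $\delta$.

Let $T_M=\sum_lM_lG_l$, where the $M_l$ are orthonormal coordinates of $M$ and the $G_l$ are
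independent standard Gaussian matrices. The expectation of $\sum_l|G_l|^2$ is at most $q^4/2$. So
the upper bound $R$ holds for all unit $M$ with probability at least $7/8$.

Fix a unit $M$, so that $T_M$ is standard Gaussian. Suppose that its $(2n+1)$-st largest singular
value is at most $2\delta$. Then $T_M$ has norm at most $2\delta$ on some subspace of dimension
$m$. In a $q\times m$ basis matrix of this subspace choose a set $I$ of $m$ rows with largest
absolute determinant, and change the basis so that these rows form the identity. By Cramer's rule
all entries then lie in $[-1,1]$. Hence each column of $T_M$ with index in $I$ is within
$2\delta\sqrt q$ of the span of the $2n$ columns with indices outside $I$. Conditioning on the
latter columns and summing over $I$, we see that this has probability at most
\[
 q^m(2\delta\sqrt q)^{m^2}\le(2\delta q)^{m^2}.
\]
The probability that it occurs at some point of a $(\delta/R)$-net of the unit sphere of $\Sk$ is
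at most
\[
 (3R/\delta)^{m^2/2}(2\delta q)^{m^2}=2^{-m^2/2}\le\tfrac14 .
\]
Under the upper bound $R$, passing from the net to the sphere changes each singular value by at
most $\delta$. So the required map exists, and we fix it.

\emph{Step 2.} For every subspace $E\subset\Sk$ of dimension at most $n$, there is $\alpha\in\R^q$
such that $|\alpha|\le2\sqrt q$ and $|T_M\alpha|\ge\gamma|M|$ on $E$.

Take $\alpha$ standard Gaussian. The first inequality holds with probability at least $3/4$. For a
fixed unit $M$, Step~1 shows that $|T_M\alpha|\le2\gamma$ has probability at most
$(2\gamma/\delta)^{2n}$. The probability that this occurs at some point of a
$\gamma/(2R\sqrt q)$-net of the unit sphere of $E$ is at most
\[
 (6R\sqrt q/\gamma)^n(2\gamma/\delta)^{2n}=2^{-n}\le\tfrac12 .
\]
Passing from the net to the sphere costs at most $\gamma$, so a suitable $\alpha$ exists.

\emph{Step 3.} Define the bilinear map $\Gamma':\R^q\times\R^q\to\Sk$ by
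$\langle\Gamma'(\alpha,\beta),M\rangle=\beta\cdot T_M\alpha$. Use it in place of $J\Gamma$
in~\eqref{realize}. This gives inputs $w(a_0,a_1,\alpha,\beta)$ that are linear in
$2m+2q=4m+4n$ parameters. Apply Step~2 and Lemma~\ref{dual} to the space $E$ of
Section~\ref{Upper}. They solve~\eqref{match} with $|\alpha|\le2\sqrt q$, $|\beta|\le m/\gamma$ and
$a_0,a_1\in[-1,1]^m$. Let $\W$ be given by these bounds. The sum~\eqref{w} has $s\le mq$, and
\[
 |b_l|\le|\alpha|/c_{3l}\le18\,l\,|\alpha|,\qquad|b_l'|\le R|\beta| .
\]
Together with $\max|e_k|=\sqrt{2k+1}$, this bounds $w$ by a fixed power of $m+n$.
\end{proof}

\subsection{Higher order local error}\label{Higher}

We now put $g_0=f$ and allow approximating inputs $w=(w_0,\dots,w_m)$, which drive the system
\[
 \frac{dy}{d\tau}=h\sum_{i=0}^mg_i(y)w_i(\tau).
\]
Admissible inputs have $v_0=1$, while $w_0$ may take either sign. Definition~\ref{def} and
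formula~\eqref{cover} carry over to such inputs. When $f=0$, the component $w_0$ plays no role and
the scheme is the same as before.

\begin{theorem}\label{high}
For all $m,n,r\ge1$ there is a bounded set of step functions $[0,1]\to\R^{m+1}$ which
\begin{itemize}
\item has local error $O(h^{r+1})$ for all smooth systems with $m$ inputs on $\R^n$, and
\item lies in a linear space of dimension at most
\[
 \frac{r(r+1)}2\,(m+1)+\frac{r^3-r}3\,n .
\]
\end{itemize}
Every bounded set of inputs with this local error has at least $\max\{m,\min\{n,\ell\}\}$
parameters, where $\ell$ is the dimension of the free nilpotent Lie algebra of step $r$ on $m$
generators.
\end{theorem}

\begin{proof}
We recall some standard facts; see~\cite{S,BLM}. Let $\mathcal L_k$ be the part of degree $k$ of
the free Lie algebra on $\R^{m+1}$. For $P\in\mathcal L_k$ let $P^g$ be the vector field obtained
by substituting $g_0,\dots,g_m$ for the generators. The logarithm of the series of iterated
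integrals of an input $u$ is a Lie series $Z(u)=\sum_kZ_k(u)$, with $Z_k(u)\in\mathcal L_k$.
Concatenation of inputs, rescaled to $[0,1]$ so as to preserve the path $\hat u$, corresponds to
the Baker--Campbell--Hausdorff product of these series. The reversed input $-u(1-\tau)$ has series
$-Z(u)$. Finally, for a smooth system,
\begin{equation}\label{logode}
 \phi_h(x_0,u)=\exp(Y_u)(x_0)+O(h^{r+1}),\qquad Y_u=\sum_{k=1}^rh^kZ_k(u)^g,
\end{equation}
uniformly in $x_0$ and in $u$ from a bounded set. Here $\exp(Y_u)$ is the flow of $Y_u$ at time $1$.

\emph{Step 1: the equations.} Fix $x_0$, $h$ and $v$, and let $z(\tau)=\exp(\tau Y_v)(x_0)$. For
$1\le k\le r$ choose $r-k+1$ distinct points of $[0,1]$. Let $\mathcal N_k$ be the space of those
$P\in\mathcal L_k$ for which $P^g(z(\tau))$ vanishes at these points. Its codimension is at most
$\nu_k=(r-k+1)n$. We claim that, for $w$ in a bounded set, the conditions
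\begin{equation}\label{matchr}
 Z_k(w)-Z_k(v)\in\mathcal N_k,\qquad k=1,\dots,r,
\end{equation}
give an error of $O(h^{r+1})$.

The field $Y_v$ and its derivatives are $O(h)$. So the $j$-th derivative of
$\tau\mapsto P^g(z(\tau))$ is $O(h^j|P|)$. For $P\in\mathcal N_k$, the remainder formula of
polynomial interpolation, applied to each component, gives $P^g(z(\tau))=O(h^{r-k+1}|P|)$ on
$[0,1]$. Thus~\eqref{matchr} implies $(Y_w-Y_v)(z(\tau))=O(h^{r+1})$. In other words, $z$ solves
the differential equation of $Y_w$ with a defect of $O(h^{r+1})$. Gronwall's inequality
and~\eqref{logode} prove the claim.

\emph{Step 2: the family.} For $\xi_1,\dots,\xi_k\in\R^{m+1}$ define step inputs
$C(\xi_1,\dots,\xi_k)$ recursively. The input $C(\xi_1)$ is the constant $\xi_1$. The input
$C(\xi_1,\dots,\xi_k)$ is the concatenation of $C(\xi_1,\dots,\xi_{k-1})$, the constant $\xi_k$,
the reverse of $C(\xi_1,\dots,\xi_{k-1})$, and the constant $-\xi_k$, on four equal subintervals.
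It depends linearly on the tuple $(\xi_1,\dots,\xi_k)$. Its Lie series has no terms of degree below
$k$, and its term of degree $k$ is
\[
 \pi_k(\xi_1\otimes\dots\otimes\xi_k):=[\dots[\xi_1,\xi_2],\dots,\xi_k].
\]
The linear map $\pi_k:(\R^{m+1})^{\otimes k}\to\mathcal L_k$ so defined is onto.

Let $\Gamma_k$ be given by Lemma~\ref{cond} with $d=m+1$ and $\nu=\nu_k$. Expanding in coordinates,
write it as a finite sum
\[
 \Gamma_k(\alpha^1,\dots,\alpha^k)=\sum_l\xi_{l1}(\alpha^1)\otimes\dots\otimes\xi_{lk}(\alpha^k)
\]
with linear maps $\xi_{lj}$. Let $w^{(k)}$ be the concatenation over $l$ of the inputs
$C(\xi_{l1}(\alpha^1),\dots,\xi_{lk}(\alpha^k))$. It is linear in the tuple
$\boldsymbol\alpha_k=(\alpha^1,\dots,\alpha^k)$. Let $w$ be the concatenation of
$w^{(1)},\dots,w^{(r)}$, each with its own parameters. Then $w$ is linear in
\[
 \sum_{k=1}^r\bigl(k(m+1)+2(k-1)(\nu_k-1)\bigr)\le\frac{r(r+1)}2(m+1)+\frac{r^3-r}3\,n
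\]
parameters. By the Baker--Campbell--Hausdorff formula,
\[
 Z_k(w)=\pi_k\Gamma_k(\boldsymbol\alpha_k)
 +Q_k(\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_{k-1}),
\]
where $Q_k$ is a polynomial map and $Q_1=0$.

\emph{Step 3: solving the equations.} Suppose that
$\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_{k-1}$ have been chosen. Using a fixed right inverse of
$\pi_k$, choose $Y$ with $\pi_kY=Z_k(v)-Q_k$. The orthogonal complement $E$ of
$\pi_k^{-1}(\mathcal N_k)$ has dimension at most $\nu_k$. Lemma~\ref{cond} gives
$\boldsymbol\alpha_k$ with $\Gamma_k(\boldsymbol\alpha_k)-Y\perp E$, which is the $k$-th condition
in~\eqref{matchr}. The constant in that lemma does not depend on $E$. By induction, all parameters
are bounded in terms of $m$, $n$ and $r$ only. This proves the upper bound.

\emph{Step 4: the lower bound.} If there are fewer than $m$ parameters, then
$\sum_{i=1}^m\xi_i\int w_i$ is constant on the family for some $\xi\ne0$. The system
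$\dot x=\sum_{i=1}^m\xi_iv_i$ then contradicts~\eqref{cover}.

Next let $n'=\min\{n,\ell\}$. The free nilpotent Lie algebra has a graded ideal of codimension $n'$:
take a suitable subspace of one layer together with all higher layers. Let $f=0$, and let the $g_i$
be the left-invariant vector fields of the generators on the simply connected group of the quotient,
in graded exponential coordinates. This system has the form required in Section~\ref{Lower}. By the
Chow--Rashevskii theorem $\Psi(\V)$ has nonempty interior. As in Theorem~\ref{lower}(b), at least
$n'$ parameters are needed.
\end{proof}

The component $w_0$ cannot be dropped in general. This resembles the need for negative time steps
in high order splitting methods; see~\cite{BBM} for a control-theoretic account of that phenomenon.

\begin{example}
Let $r\ge3$, $m\ge2$ and $n\ge4$. Consider
\[
 \dot x_1=v_1,\qquad\dot x_2=v_2,\qquad\dot x_3=x_1v_2-x_2v_1,\qquad\dot x_4=x_1^2+x_2^2,
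\]
started at $0$. For inputs with $w_0\equiv1$, the maps $\Psi_3$ and $\Psi_4$ are quadratic forms in
$(w_1,w_2)$, and $\Psi_4$ is positive definite. So $|\Psi_3|\le C\,\Psi_4$ on any family with
finitely many parameters and $w_0\equiv1$. The admissible inputs
$(v_1,v_2)=(\cos2\pi k\tau,\sin2\pi k\tau)$ have $\Psi_3/\Psi_4=\pi k$. For large $k$ this
contradicts~\eqref{cover}.
\end{example}

\section{Concluding Remarks}\label{Disc}

For the enclosure method of~\cite{GC}, a local error of $O(h^3)$ needs only $O(m+n)$ parameters.
Among bounded affine families that serve all systems, and for $n\ge3$, the optimal number has order
$\min\{m+n,m^2\}$. A count linear in $m+n$ also suffices at every fixed higher order, for smooth
systems whose drift vanishes or may be modulated.

Some questions remain. The bounds of Theorem~\ref{main} leave the coefficient of $n$ between $1$
and $2$ when $m\ll n\ll m^2$. The parameter ranges in Theorems~\ref{main} and~\ref{high} are obtained
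by compactness, and the map in Theorem~\ref{poly} is random. The family of Theorem~\ref{explicit} is
fully explicit and is the natural candidate for implementation. We have not run numerical
experiments. Since larger approximating inputs can give wider enclosures, the best balance between
the number of parameters and their range is still to be determined.

\end{document}
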